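# Count Your Cells: Minimax Excess Risk in the Random Distribution Shift Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictions for a small location are often improved by pooling data from other locations. Jain, Rothenhäusler, Bansak and Paulson analyze their pooling method, CTRL, in a model where each source randomly reweights the target on $K$ cells of equal probability. With $n\asymp K$ observations per source, they obtain excess risk of order $1/n$. We ask how far an arbitrary estimator can improve on this. We assume bounded outcomes, random weights bounded away from zero and infinity, and fixed numbers of sources and tree leaves.

If the cells are unknown and may have any shape, only the constant can be improved. We find the exact local minimax constant, which a signed weighting of the sources attains when the shift covariance is known.

The answer changes if the covariate is discrete with at least two values and the cells are quantile intervals of a continuous outcome. Suppose the target density is $\alpha$-Hölder and bounded below, and at least one source is shifted. Then the minimax risk has order $n^{-2\rho}$, where $\rho=2(\alpha+1)/(\alpha+2)\in(1,2)$. In this setting, $n$ shifted observations are worth more than $n^2$ observations from the target itself. The rate persists up to $K=n^\rho/\log^2n$, where almost every cell is empty, and fails once $K\gg n^\rho$. For $K\asymp n$, the smoothness required for a polynomial gain has a threshold at a logarithmic modulus of continuity.

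## 1 Introduction

A learner with little data from its target population can borrow from related sources. Borrowing lowers sampling error, but it also imports each source's distribution shift. Clustered Transfer Residual Learning (CTRL) [1], designed for predicting the employment of asylum seekers in Swiss cantons, manages this tradeoff by choosing a cluster of locations to pool.

Proposition 2 of [1] quantifies the tradeoff under random distribution shift. The sample space is cut into $K$ cells of equal target probability, and each source multiplies each cell by a random weight. Let $\Sigma$ be the covariance of the weights across sources, and let the sample sizes satisfy $K/n_m\to c_m$. For a tree with fixed leaves $L$, the excess risk of a cluster, multiplied by $K$, has a limit with mean

$$
\beta^\top V\beta\sum_L \operatorname{Var}(Y\mid X\in L),\qquad V=\Sigma+\operatorname{diag}(c_m). \tag{1}
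$$

Here $\beta$ lists the sources' shares of the pooled sample. In this formula, shift is one more source of variance.

Formula (1) describes pooled averages and leaves open what other estimators can do. We show that the answer depends on the shape of the cells, which does not appear in (1).

For unknown cells of arbitrary shape, the best possible improvement is to minimize (1) over signed vectors $\beta$ that sum to one. The concrete cells proposed in [1], however, are quantile intervals. Their boundaries are quantiles of the target, and a shifted density jumps at them. With a bounded number of observations per cell, no boundary can be found reliably from its neighboring cells alone. Under a smooth target the boundaries are nearly periodic, so they can be found jointly and then counted. This recovers the target far more accurately than a sample from the target would.

## 2 Contributions

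We give minimax lower bounds, and estimators that match them, under the assumptions of Section 4.1.

**Novelty.** There are four results.

1. *An exact constant.* For unknown cells of any shape, the local minimax risk is (1) with $\beta^\top V\beta$ replaced by $1/(\mathbf 1^\top V^{-1}\mathbf 1)$. The new part is the lower bound over all estimators.
2. *An exact rate beyond $n^{-2}$.* For quantile cells, at least two leaves and a Hölder density bounded below, the minimax rate is $n^{-2\rho}$ when $n\lesssim K\le n^\rho/\log^2 n$. Our estimator uses one shifted source and no target data. It does not know the law of the weights, and it needs $K$ only up to a constant factor.
3. *A threshold in the number of cells.* In the same setting, the risk is polynomially larger once $K\gg n^\rho$.
4. *A threshold in smoothness.* For quantile cells and $K\asymp n$, a density bounded above and below with modulus of continuity $\log^{-\gamma}(e/u)$ permits risk $o(n^{-2})$ if $\gamma>1$. The minimax risk is $n^{-1-o(1)}$ if $\gamma<1$.

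## 3 Related Work

*Random distribution shift.* The model is due to Jeong and Rothenhäusler [2], and Bansak et al. [3] apply it to refugee placement. Jeong and Rothenhäusler [4] derive optimal source weights when $K\ll n$ and also consider negative weights. The upper bound in our Proposition 1 adapts their idea to $K\asymp n$. Recent work finds the best linear adjustment from target summaries [5] and the best pooling level in an augmented estimator [6]. These are optimality results within a class of estimators.

*Lower bounds.* The closest lower bound is that of Lyubarskaja and Rothenhäusler [7]. They obtain minimax rates for nonparametric regression under random perturbations of the conditional law, where shift again inflates variance. Chakraborty and Maity [8] bound the cost of not knowing which sources are close to the target. We are not aware of a published exact minimax constant for the model of [1], or of a published rate faster than $1/n$ in it.

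*Timing recovery.* Our estimator borrows an idea from digital communication, where a receiver recovers the symbol clock from a quadratic statistic of the signal [9]. The construction in Appendix C.2 is an analogue of that field's cycle slips. Fast rates caused by discontinuities are classical in change-point and boundary estimation [10].

## 4 Methodology

### 4.1 Preliminaries

The pair $(X,Y)$ lies in a bounded Euclidean set, with $Y\in[0,1]$ and target law $P$. The covariate space is split into $D$ fixed leaves. With $\mu_L=E_P[Y\mid X\in L]$, the excess risk of a leafwise prediction is

$$
\mathcal E(\hat\mu)=\sum_L P(L)(\hat\mu_L-\mu_L)^2 .
$$

Unobserved cells $I_1,\dots,I_K$ partition the sample space, and $P(I_k)=1/K$. The vectors $(W_k^1,\dots,W_k^M)$ are i.i.d. over $k$. Their law is fixed, with mean $\mathbf 1$, covariance $\Sigma$ and entries in $[1/B,B]$, where $B\ge2$. Given the weights, source $m$ supplies $n_m$ independent draws from $P_m$, where

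$$
\frac{dP_m}{dP}=\frac{W_k^m}{\bar W^m}\ \text{ on } I_k,\qquad \bar W^m=\frac1K\sum_kW_k^m .
$$

A sample from the target is a source with $W^m\equiv1$. Expectations include the weights.

Constants $c,C>0$ may change from line to line. They depend only on fixed quantities such as $B$, $D$, $M$, the smoothness and the law of the weights.

### 4.2 Quantile Cells

Let $X\in\{1,\dots,D\}$ be the leaf label. Put $Z=(X-1+Y)/D$, with density $p$ and distribution function $F$. The *quantile cells* are

$$I_k=\{k-1\le KF(Z)<k\}.$$

For $D=1$ this is the construction in the footnote to Appendix B of [1]. For $D>1$ it lists the leaves one after another.

We use two classes of densities with $1/B\le p\le B$. In both, smoothness is required only within each piece $((\ell-1)/D,\ell/D)$.

- In $\mathcal H_\alpha$, the derivatives of $p$ up to order $j=\lceil\alpha\rceil-1$ are bounded by $B$, and $|p^{(j)}(z)-p^{(j)}(z')|\le B|z-z'|^{\alpha-j}$.
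- In $\mathcal G_\gamma$, we have $|p(z)-p(z')|\le B\log^{-\gamma}(e/|z-z'|)$.

Integration by parts gives

$$
\mu_\ell=\frac{F(\ell/D)-D\int_{(\ell-1)/D}^{\ell/D}F}{F(\ell/D)-F((\ell-1)/D)} . \tag{2}
$$

### 4.3 Cell Counting

Suppose source 1 is shifted, meaning $\Sigma_{11}>0$, and write $n=n_1$. We are given a number $\bar K\in[K/B,BK]$. When $K/n\in[1/B,B]$, we can take $\bar K=n$.

Rescale by $x=\bar Kz$ and define the *phase* $\Phi(x)=KF(x/\bar K)$. The cell boundaries are the points where $\Phi$ is an integer, and $B^{-2}\le\Phi'\le B^2$. Set

$$
a=\frac1{8B^2},\qquad \lambda=\frac n{4\bar K},\qquad \kappa=\frac1{\log\log n}.
$$

From two subsamples $\Pi_1,\Pi_2$, viewed as counting measures, form

$$
U_i(x)=1\{\Pi_i(x-a,x]=0\}-1\{\Pi_i(x,x+a]=0\},\qquad S(x)=U_1(x)U_2(x).
$$

The mean of $S$ has a peak at each boundary where the weight changes.

The method has three tuning parameters: a bandwidth $h$ with $1/(Dh)$ an integer, a resolution $\eta$, and a degree $d$. Tile $[0,\bar K]$ by windows $J=[x_J,x_J+r]$ of length $r=\bar Kh$. A *candidate* on $J$ is a polynomial

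$$
\psi(x_J+ry)=\sum_{j=0}^da_jy^j,\qquad a_j\in\eta\mathbb Z,\quad a_0\in[0,1],
$$

with $1/(2B^2)\le\psi'\le2B^2$ on $J$. Its grid and score are

$$
G(\psi)=\{x\in[x_J+3a,\,x_J+r-3a]:\psi(x)\in\mathbb Z\},\qquad
T(\psi)=\sum_{x\in G(\psi)}\big(S(x)-\kappa\lambda^2\big).
$$

The penalty rules out grids that subdivide the true cells.

**Algorithm 1: Cell Counting**

1. Draw independent $N_1,N_2\sim\mathrm{Poisson}(n/4)$. If $N_1+N_2>n$, return $\hat F=0$ and $\hat\mu=0$. Otherwise let $\Pi_1,\Pi_2$ be the first $N_1$ and the next $N_2$ rescaled observations.
2. On each window, choose a candidate $\hat\psi_J$ that maximizes $T$.
3. Add an integer to the first fit to bring its value at $0$ closest to $0$. From left to right, add an integer to each later fit to bring it closest to the previous fit at their common endpoint. Call the result $\hat\Phi$.
4. Round $\hat\Phi(\bar K)$ to an integer $\hat K$. Let $\hat F(z)=\hat\Phi(\bar Kz)/\hat K$, clipped to $[0,1]$.
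5. Insert $\hat F$ into (2), raising the denominator to $1/(BD)$ if it is smaller.

## 5 Theoretical Results

We first let the cells have any shape.

**Proposition 1 (Exact constant for arbitrary cells).** *Let $K/n_m\to c_m\in(0,\infty)$, and put $v_*=1/(\mathbf 1^\top V^{-1}\mathbf 1)$. Fix an atomless law $P_0$ with $P_0(L)>0$ and $\sigma_L^2=\operatorname{Var}_{P_0}(Y\mid X\in L)>0$ for every leaf. For $\delta\in(0,1/2)$, let $R_K(\delta)$ be the minimax value of $E\mathcal E$ over targets with $|dP/dP_0-1|\le\delta$ and equal-probability partitions whose cells have diameter at most $\delta$. Then*

$$
v_*\sum_L\sigma_L^2\le\liminf_KKR_K(\delta)\le\limsup_KKR_K(\delta)\le\frac{1+\delta}{1-\delta}\,v_*\sum_L\sigma_L^2 .
$$

*The lower bound holds even if the law of the weights is known. The upper bound is attained with source weights $v_*V^{-1}\mathbf 1$.*

The proof is in Appendix A. By a diagonal argument, the two bounds meet along some sequence $\delta_K\to0$. Cells of vanishing diameter have the $L^2$ approximation property assumed in [1]. Under those assumptions, then, no nonlinear method uniformly improves on the best signed weighting. A fixed cluster attains the optimal constant exactly when $\beta=v_*V^{-1}\mathbf 1$.

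For quantile cells the rate itself changes. Write $R(\mathcal C)=\inf_{\hat\mu}\sup_{p\in\mathcal C}E\mathcal E(\hat\mu)$ in the model of Section 4.2.

**Proposition 2 (Minimax rate for quantile cells).** *Let $D\ge2$, $\Sigma_{11}>0$, $n=n_1\to\infty$ and $\max_mn_m\le Bn$. Fix $\alpha>0$ and put $\rho=2(\alpha+1)/(\alpha+2)$.*

*(a) If $n/B\le K\le n^\rho/\log^2n$, then $R(\mathcal H_\alpha)\asymp n^{-2\rho}$. Algorithm 1 attains this rate.*

*(b) If $K/n^\rho\to\infty$, then $R(\mathcal H_\alpha)\ge c\,n^{-2\rho+2/(\alpha+2)}$.*

When $P_0$ is uniform, the hard targets in Proposition 1 can be taken in $\mathcal H_\alpha$. The gap between the two propositions therefore comes from the cells alone. If no source is shifted, the cells play no role, and Proposition 1 gives the rate $1/n$. One needs order $n^{2\rho}\gg n^2$ target observations to match $n$ shifted ones.

The exponent comes from counting pairs. An interval of length $h$ contains about $n^2h/K$ pairs of nearby observations. These locate the grid to within $K/(n^2h)$ of a cell, and so locate $F$ to within $1/(n^2h)$. Balancing this against the Taylor error $h^{\alpha+1}$ gives $n^{-\rho}$.

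As $\alpha\downarrow0$, the rate tends to $n^{-2}$. The transition to $n^{-1}$ occurs on a finer scale.

**Proposition 3 (Smoothness threshold).** *Take quantile cells with $D\ge2$, $\Sigma_{11}>0$, $n=n_1\to\infty$, $\max_mn_m\le Bn$ and $n/B\le K\le Bn$.*

*(a) If $\gamma>1$, then $R(\mathcal G_\gamma)\le Cn^{-2}\log^{1-\gamma}n$.*

*(b) If $0\le\gamma<1$, then $c\,n^{-1}\exp(-C\log^\gamma n)\le R(\mathcal G_\gamma)\le Cn^{-1}$.*

Appendix B proves the upper bounds in Propositions 2 and 3, and Appendix C proves the lower bounds.

## 6 Runtime

Each window has at most $(Cr/\eta)^{d+1}$ candidates. Candidates are increasing, so a score can be computed by comparing integers with the values of $\psi$ at the observations and their translates by $\pm a$. For fixed smoothness, Algorithm 1 therefore uses polynomially many arithmetic operations. The exponent is large, and we do not propose the algorithm for practical use.

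## 7 Discussion and Conclusion

Proposition 1 supports the approach of [1] and [4]. When the cells are unknown and unrestricted, optimal dataset-level weighting cannot be beaten to first order.

Propositions 2 and 3 show that this optimality does not follow from the distributional central limit theorem, which holds for both kinds of cells. The partition is sometimes treated as a device for constructing the model [6]. That is harmless when analyzing averages, but the choice of partition decides which estimators are efficient.

Our results have several limitations. The fast rates use ordered cells of exactly equal probability, and we do not claim that real shifts have this form. Algorithm 1 needs $B$ and the smoothness, and the optimal weighting needs $\Sigma$. We have not determined the rate at $\gamma=1$, or the exact rate for $K>n^\rho/\log^2n$.

## A Proof of Proposition 1

### A.1 Upper bound

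Let $w=v_*V^{-1}\mathbf 1$, so that $\sum_mw_m=1$ and $w^\top Vw=v_*$. Put $\hat P=\sum_mw_m\hat P_m$, where $\hat P_m$ is the empirical law of source $m$. Let $\hat\mu_L=\hat P(Y1_L)/\hat P(1_L)$, clipped to $[0,1]$ and set to $0$ if undefined.

Take $f$ with $|f|\le1$ and $Pf=0$, and let $f_k$ be its mean on $I_k$. Then

$$
P_mf=\frac1{K\bar W^m}\sum_k(W_k^m-1)f_k,\qquad \frac1K\sum_kf_k^2\le Pf^2 .
$$

An average of $K$ bounded, independent, centered variables has fourth moment $O(K^{-2})$. Replacing $\bar W^m$ by $1$ therefore changes $P_mf$ by $O(1/K)$ in $L^2$.

Given the weights, $\hat Pf$ has variance at most $\sum_mw_m^2P_mf^2/n_m$. Also $EP_mf^2=Pf^2$ by exchangeability. Hence, uniformly in $P$ and the partition,

$$
KE(\hat Pf)^2\le v_*Pf^2+o(1),\qquad E(\hat Pf)^4=O(K^{-2}).
$$

The second bound with $f=1_L-P(L)$ gives $|\hat P(1_L)/P(L)-1|\le K^{-1/8}$, except with probability $O(K^{-3/2})$. The first bound with $f=1_L(Y-\mu_L)$ then gives

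$$KE\mathcal E\le v_*\sum_L\operatorname{Var}_P(Y\mid X\in L)+o(1).$$

Each variance is at most $\sigma_L^2(1+\delta)/(1-\delta)$.

### A.2 Lower bound

*Targets.* Fix $H\ge1$ and $\varepsilon\in(0,\delta)$. Up to a null set, split the sample space into finitely many blocks $A_j$. Each lies within one leaf and has diameter at most $\varepsilon$ and mass $q_j^0=P_0(A_j)>0$.

Let $\chi_j$ be a bounded function supported on $A_j$ with $P_0\chi_j=1$. Put $\phi_L=1_L(Y-\mu_L^0)/\sigma_L^2$, where $\mu_L^0$ is the leaf mean under $P_0$. For $t\in[-H,H]^D$, define

$$
\frac{dP_t}{dP_0}=1+K^{-1/2}\sum_Lt_L\phi_L+\sum_je_j\chi_j .
$$

Choose the $e_j$ by rounding the cumulative block masses down to multiples of $1/K$. Then $|e_j|\le1/K$, $\sum_je_j=0$, and each $K_j=KP_t(A_j)$ is an integer. For large $K$ these targets are admissible, and

$$\mu_L(P_t)=\mu_L^0+t_L/\sqrt K+O(1/K).$$

In the setting of Section 4.2 with $P_0$ uniform, interval blocks and smooth $\chi_j$ give targets in $\mathcal H_\alpha$.

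For any estimator, let $\hat t_L$ be $\sqrt K(\hat\mu_L-\mu_L^0)$ clipped to $[-H,H]$. Then

$$
K\mathcal E\ge\sum_LP_0(L)(\hat t_L-t_L)^2-o(1). \tag{3}
$$

The sum is at most $4H^2$, so its expectation can be controlled through total variation.

*Cells.* Cut $A_j$ into $K_jK^3$ pieces of equal $P_t$-mass. Deal them uniformly at random into $K_j$ cells of $K^3$ pieces each.

Generate each observation by drawing its cell, then a piece of that cell, then a point of that piece. Given the cell labels, some two observations share a piece with probability $O(1/K)$. Conditionally on no sharing, the pieces are a uniform tuple of distinct pieces from the respective blocks. Both statements also hold for independent draws from the laws $P_t(\cdot\mid A_j)$. Up to total variation $O(1/K)$, the observations given their block labels are therefore such independent draws.

Each $\phi_L$ varies by at most $C\varepsilon$ on a block. The density of $P_t(\cdot\mid A_j)$ with respect to $P_0(\cdot\mid A_j)$ is thus within $CH\varepsilon/\sqrt K+O(1/K)$ of $1$. By subadditivity of squared Hellinger distance, replacing the first law by the second for all observations costs at most $CH\varepsilon+o(1)$ in total variation. After this replacement, the block counts are sufficient for $t$.

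*Counts.* Let $q_j^m=P_m(A_j)$ and $\theta_{Lj}=\int_{A_j}\phi_L\,dP_0$. Omit the last block from all vectors. Put $\Gamma=\operatorname{diag}(q^0)-q^0q^{0\top}$ and $\theta(t)=\sum_Lt_L\theta_L$. We have

$$
q_j^m-\frac{K_j}K=\frac1{K\bar W^m}\sum_k(W_k^m-1)\Big(1\{I_k\subset A_j\}-\frac{K_j}K\Big).
$$

By the central limit theorem, $(\sqrt K(q^m-q^0))_m$ converges in law to $N(\mathbf 1\otimes\theta(t),\Sigma\otimes\Gamma)$.

Given the weights, the sources' count vectors are independent multinomials. Add independent uniform noise on $(-1/2,1/2)$ to the retained counts, which loses no information. Divide by $n_m$ to obtain $\hat q^m$.

The multinomial local limit theorem and Scheffé's lemma give the following: if $\sqrt K(q^m-q^0)\to u$, then the law of $\sqrt K(\hat q^m-q^0)$ converges in total variation to $N(u,c_m\Gamma)$. By Skorokhod representation and dominated convergence, the unconditional joint law converges in total variation, for each $t$, to

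$$N(\mathbf 1\otimes\theta(t),\,V\otimes\Gamma).$$

*The Gaussian limit.* Since $\sum_j\theta_{Lj}=0$ over all blocks, the Fisher information for $t_L$ is

$$
\frac{\theta_L^\top\Gamma^{-1}\theta_L}{v_*}=\frac1{v_*}\sum_{\text{all }j}\frac{\theta_{Lj}^2}{q_j^0}\le\frac{P_0\phi_L^2}{v_*}=\frac{P_0(L)}{v_*\sigma_L^2}.
$$

Give the $t_L$ independent priors with density $H^{-1}\cos^2(\pi t/2H)$ on $[-H,H]$. For this prior and information $I$, the van Trees inequality [11] bounds the Bayes squared error below by $1/(I+\pi^2/H^2)$. Apply it to each coordinate with the others revealed. By (3) and dominated convergence over $t$,

$$
\liminf_KKR_K(\delta)\ge\sum_L\frac{P_0(L)}{P_0(L)/(v_*\sigma_L^2)+\pi^2/H^2}-CH^3\varepsilon .
$$

Let $\varepsilon\to0$ and then $H\to\infty$. ∎

## B Proof of the Upper Bounds in Propositions 2 and 3

Put $Q=\lambda^2r=n^2h/(16\bar K)$. Let $\omega$ bound the oscillation of $p(\cdot/\bar K)$ inside any window. Write $\|\cdot\|_J$ for the supremum norm on $J$.

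**Lemma 1.** *Let $n/B\le K\le n^2$. Suppose each window has a polynomial $\psi^*$ of degree at most $d$ with*

$$\|\psi^*-\Phi\|_J+r\|(\psi^*-\Phi)'\|_J\le C\eta .$$

*Suppose also that $\eta+\omega=o(\kappa)$, $Q\eta\ge c$ and $\kappa^2Q/\log n\to\infty$. Then*

$$\sup_zE(\hat F(z)-F(z))^2\le C\eta^2/K^2.$$

By (2) and Minkowski's inequality, the lemma gives $E\mathcal E\le C\eta^2/K^2$. We apply it with $\psi^*$ a Taylor polynomial.

- For Proposition 2(a), take $d=\lceil\alpha\rceil$, $h\asymp n^{-2/(\alpha+2)}$ and $\eta=\bar Kh^{\alpha+1}$. Then $Q\asymp1/\eta\asymp n^\rho/K\ge\log^2n$, $\omega\le Ch^{\min(\alpha,1)}$ and $\eta/K\asymp n^{-\rho}$.
- For Proposition 3(a), take $d=1$, $r\asymp\log^{(1+\gamma)/2}n$ and $\eta=\log^{(1-\gamma)/2}n$. Then $Q\asymp r$, $\omega\le C\log^{-\gamma}n$ and $r\omega\le C\eta$.

The upper bound in Proposition 3(b) is the calculation of Appendix A.1 with all the weight on source 1.

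**Proof of Lemma 1.** Imagine the sample extended indefinitely, so that step 1 of the algorithm never fails. This changes the output with probability at most $e^{-cn}$. Given the weights $W=(W_k^1)_k$, the subsamples are then independent Poisson processes. Their intensity measure $\Lambda$ has density $\lambda(W_k/\bar W)p(x/\bar K)$ on cell $k$. Since $\lambda\le C$, we have $r\ge cQ$.

Fix a window. Define $G(\Phi)$ and $T(\Phi)$ as for candidates, and write $b_k=\Phi^{-1}(k)$. True boundaries are at least $8a$ apart, and points of a candidate grid are at least $4a$ apart. Put

$$
\zeta_k=(W_{k+1}-W_k)^2,\qquad
\Delta(\psi)=\min\Big\{\tfrac14,\ \min_{i\in\mathbb Z}\|\psi-\Phi-i\|_J\Big\}.
$$

By equivalence of norms on polynomials of degree $d$, there are at most $(Cr/\eta)^{d+1}=n^{O(1)}$ candidates. For the same reason,

$$
\#\{\psi:\Delta(\psi)\le u\}\le C(1+u/\eta)^{d+1}\qquad(u<1/4). \tag{4}
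$$

Subtracting an integer from $\psi^*$ and rounding its coefficients down gives a candidate $\psi^\circ$ with $\Delta(\psi^\circ)\le C\eta$.

Let $\nu$ be the value of $\Phi'$ at the window's midpoint. Call a candidate *fast* if $\psi'\ge3\nu/2$ throughout $J$. Call it *misaligned* if it is not fast and $\Delta(\psi)\ge C_0\eta$. The constant $C_0$ is taken large, and the constants in Steps 1–4 do not depend on it.

**Step 1: the mean of $S$ peaks at the boundaries.** We have $s(x):=E[S(x)\mid W]=u(x)^2$, where

$$u(x)=e^{-\Lambda(x-a,x]}-e^{-\Lambda(x,x+a]}.$$

We claim that for $b_k\in G(\Phi)$ and $|t|\le a$,

$$
s(b_k)-s(b_k+t)\ge\lambda^2(c\zeta_k-C\omega)|t| . \tag{5}
$$

First suppose $p$ is constant near $b_k$. Let $\lambda_-$ and $\lambda_+$ be the intensities to the left and right of $b_k$. For $0\le t\le a$,

$$
|u(b_k+t)|=e^{-a\lambda_+}\big|e^{-(a-t)(\lambda_--\lambda_+)}-1\big| .
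$$

This decreases to zero at $t=a$, with slope of magnitude at least $c|\lambda_--\lambda_+|\ge c\lambda\sqrt{\zeta_k}$. Therefore

$$s(b_k)-s(b_k+t)\ge|u(b_k)|\big(|u(b_k)|-|u(b_k+t)|\big)\ge c\lambda^2\zeta_kt.$$

Negative $t$ is symmetric.

In general, $u$ is Lipschitz with $|u|,|u'|\le C\lambda$ almost everywhere. Freezing $p$ at $b_k$ changes $u$ and $u'$ by at most $C\lambda\omega$. It thus changes $s'=2uu'$ by at most $C\lambda^2\omega$, which proves (5).

Call $x\in G(\psi)$ *stray* if no true boundary is within distance $a$. At a stray point, the same comparison gives $s(x)\le C\lambda^2\omega$.

**Step 2: a misaligned candidate misses many boundaries.** Write $\langle y\rangle$ for the distance from $y$ to $\mathbb Z$, and $\Delta=\Delta(\psi)$. We claim that if $\psi$ is misaligned, then

$$
\langle\psi(b_k)\rangle\ge c\Delta\quad\text{for at least $cr$ points } b_k\in G(\Phi). \tag{6}
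$$

Let $f=\psi-\psi^*$. Since $\psi(b_k)=k+f(b_k)+O(\eta)$ and $C_0$ is large, it suffices to prove (6) with $f$ in place of $\psi$.

On $J$, both $\Phi'$ and $(\psi^*)'$ equal $\nu+o(1)$, and $b_{k+1}-b_k=(1+o(1))/\nu$. Put $\vartheta=\|f'\|_J/\nu\le C$. Markov's polynomial inequality gives $\|f''\|_J\le2d^2\|f'\|_J/r$. There are three cases.

*Case 1: $\vartheta>1/4$.* The lower bound on $\psi'$ gives $f'/\nu\ge-1+1/(3B^4)$ everywhere. Since $\psi$ is not fast, $f'/\nu\le0.6$ somewhere. By continuity, some point has $1/4\le|f'|/\nu\le1-1/(3B^4)$.

On an interval of length $cr$ around that point, $|f(b_{k+1})-f(b_k)|\in[c,1-c]$. Of any two consecutive boundaries there, one has $\langle f\rangle\ge c/2$.

*Case 2: $\vartheta\le1/4$ and $\vartheta\nu r\ge\Delta/4$.* On an interval containing $N\ge cr$ points of $G(\Phi)$, the derivative $f'$ has constant sign and $|f'|/\nu\in[\vartheta/2,\vartheta]$. Let

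$$j=\min\{\lfloor N/2\rfloor,\lceil1/(4\vartheta)\rceil\},$$

so that $c\Delta\le j\vartheta\le1/2$.

At least $N/2$ pairs $(b_k,b_{k+j})$ lie in this interval, and each satisfies $|f(b_{k+j})-f(b_k)|\in[j\vartheta/3,\,0.6]$. Each pair thus contains a point with $\langle f\rangle\ge j\vartheta/6$. Each point belongs to at most two pairs.

*Case 3: $\vartheta\nu r<\Delta/4$.* Here $f$ oscillates by less than $\Delta/4$. If $|f(x)-i|<\Delta/4$ for some $x$ and some integer $i$, then $\|\psi-\Phi-i\|_J\le\Delta/2+C\eta<\Delta$. This is impossible, so $\langle f\rangle\ge\Delta/4$ everywhere.

This proves (6).

The index set in (6) is not random. At least half of its indices have the same parity, and the corresponding $\zeta_k$ are independent and bounded, with mean $2\Sigma_{11}>0$. By Hoeffding's inequality, their sum is at least $cr$ except with probability $e^{-cr}$.

Since $r/\log n\to\infty$, this holds for all windows and all misaligned candidates with probability $1-O(n^{-10})$. Condition on such weights in Steps 3 and 4.

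**Step 3: wrong candidates have a lower expected score.** Put $R_\psi=T(\Phi)-T(\psi)$. For $b_k\in G(\Phi)$, let $t_k=\min\{a,\operatorname{dist}(b_k,G(\psi))\}$. Since $\psi'\le2B^2$, we have $t_k\ge c\langle\psi(b_k)\rangle$.

Match each $b_k$ to the candidate point within distance $a$, if there is one, and apply (5). For an unmatched $b_k$, apply (5) with $t=a$ and use $s\ge0$. All but at most two unmatched candidate points are stray. With $N_{\rm s}$ the number of stray points, we obtain

$$
\frac{E[R_\psi\mid W]}{\lambda^2}\ge c\sum_k\zeta_kt_k-C\omega\Big(\sum_kt_k+N_{\rm s}\Big)+\kappa\big(|G(\psi)|-|G(\Phi)|\big)-C. \tag{7}
$$

Let $\Delta_0=a/(2B^2)$. If $\Delta\le\Delta_0$, the lower bounds on $\psi'$ and $\Phi'$ pair the two grids at distance at most $2B^2\Delta\le a$, apart from $O(1)$ points at the ends. Hence

$$
\sum_kt_k+N_{\rm s}+\big||G(\psi)|-|G(\Phi)|\big|\le C(r\Delta+1).
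$$

This bound also holds when $\Delta>\Delta_0$, because both grids have $O(r)$ points.

For misaligned $\psi$, Step 2 gives $\sum_k\zeta_kt_k\ge cr\Delta$, and $r\Delta\ge cC_0$. For fast $\psi$, we have $|G(\psi)|-|G(\Phi)|\ge cr$. Since $\kappa\to0$ and $\omega=o(\kappa)$, (7) yields

$$
E[R_\psi\mid W]\ge
\begin{cases}cQ\Delta&\text{if $\psi$ is misaligned},\\ c\kappa Q&\text{if $\psi$ is fast}.\end{cases} \tag{8}
$$

**Step 4: fluctuations.** For $S(x)$ to be nonzero, both processes need a point near $x$. This has probability at most $C\lambda^2$.

For $S(x+t)$ to differ from $S(x)$, with $|t|\le a$, one process needs a point in a set of length $3|t|$. The other needs a point within $2a$ of $x$. This has probability at most $C\lambda^2|t|$.

If $\Delta\le\Delta_0$, then $R_\psi$ is, up to $O(1)$, a sum of differences of $S$ over matched pairs. These differences are bounded and use disjoint intervals, so they are independent. Their total variance is at most $CQ\Delta$.

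If $\Delta>\Delta_0$, then $T(\Phi)$ and $T(\psi)$ are each sums of bounded independent terms with total variance at most $CQ$. In both cases, Bernstein's inequality gives

$$
\Pr\big(|R_\psi-E[R_\psi\mid W]|\ge y\mid W\big)\le C\exp\Big(-\frac{cy^2}{Q\Delta+y}\Big). \tag{9}
$$

The pairing also gives $E[R_{\psi^\circ}\mid W]\le C(Q\eta+1)\le CQ\eta$.

The algorithm can select $\psi$ only if $R_\psi\le R_{\psi^\circ}$. By (8) and (9), this has probability at most $Ce^{-cQ\Delta}$ for misaligned $\psi$. For fast $\psi$ it has probability at most $Ce^{-c\kappa^2Q}$, where we use $\eta=o(\kappa)$.

**Step 5: joining the windows.** Let $\Omega$ be the event that the weights are as in Step 2 and that every selected candidate is not fast and has $\Delta<1/8$. There are $n^{O(1)}$ windows and candidates, so $\Pr(\Omega^c)=O(n^{-10})$. By (4) and $Q\eta\ge c$,

$$
E[\Delta(\hat\psi_J)^2;\Omega]\le C\eta^2+C\eta^2\sum_{j\ge1}j^{d+3}e^{-cj}\le C\eta^2 .
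$$

The phase is continuous, with $\Phi(0)=0$ and $\Phi(\bar K)=K$. On $\Omega$, induction over the windows shows that step 3 of the algorithm chooses every integer correctly. Thus $\hat K=K$, and $|\hat F-F|\le\Delta(\hat\psi_J)/K$ on the part of $[0,1]$ corresponding to $J$.

Finally, $\eta^2/K^2\ge c/(QK)^2\ge cn^{-8}$, so $\Omega^c$ contributes a negligible term. ∎

## C Proof of the Lower Bounds in Propositions 2 and 3

We pass to an experiment with marks. For each source $m$, draw $\lceil2B^3n\rceil$ *proposals* from $p$. Mark a proposal in cell $k$ as accepted with probability $W_k^m/B$. Reveal all $N\le Cn$ proposals and their marks.

Given the weights, accepted proposals are independent draws from $P_m$. The acceptance probability is at least $B^{-2}$, so each source has at least $n_m$ accepted proposals except with probability $Ce^{-cn}$. Estimates can be clipped so that the loss is at most $1$. It therefore suffices to prove the bounds in the marked experiment.

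The weight vectors are i.i.d. across cells. Given the proposals, marks in different cells are therefore independent, and their law depends on $p$ only through which proposals share a cell.

### C.1 Proposition 2(a)

Let $h=n^{-2/(\alpha+2)}$. Take a smooth $\varphi$ supported in $(-1,1)$ with $0\le\varphi\le\varphi(0)=1$. Define

$$
F_0(z)=z,\qquad F_1(z)=z+\varepsilon h^{\alpha+1}\varphi\big((z-1/D)/h\big).
$$

For small fixed $\varepsilon$, both densities lie in $\mathcal H_\alpha$. By (2), their values of $\mu_1$ differ by $(D/2+o(1))\varepsilon h^{\alpha+1}$.

The squared Hellinger distance between the two samples of proposals is at most $CNh^{2\alpha+1}=o(1)$. We can thus couple the samples to agree with probability $1-o(1)$.

Let $A$ be the set where $\lfloor KF_0\rfloor\ne\lfloor KF_1\rfloor$. Its points lie within $h$ of $1/D$ and within $\varepsilon h^{\alpha+1}$ of a multiple of $1/K$. Since $Kh\ge1$ for large $n$, its length is $|A|\le C\varepsilon Kh^{\alpha+2}$.

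Suppose two proposals share a cell under exactly one hypothesis. Then one of them lies in $A$, and the other is within $B/K$ of it. Such a pair exists with probability at most

$$CN^2|A|/K\le C\varepsilon n^2h^{\alpha+2}=C\varepsilon .$$

If there is no such pair, the marks can also be coupled to agree.

For small $\varepsilon$, the total variation distance is therefore at most $1/2$. Any test between the hypotheses errs with probability at least $1/4$ under one of them. The risk is thus at least $ch^{2\alpha+2}=cn^{-2\rho}$. ∎

### C.2 Propositions 2(b) and 3(b)

We now hide whole cells. Take positive integers $q$ and $r$ with $q/r$ small and $h=r/K\to0$. Let $T=\lfloor1/(2Dh)\rfloor$, and let $\chi$ be a smooth probability density supported in $(0,1)$. For $\xi\in\{-1,1\}^T$, put

$$
p_\xi(z)=1+\frac qr\sum_{i=1}^T\xi_i\Big[\chi\Big(\frac zh-i+1\Big)-\chi\Big(\frac zh-T-i+1\Big)\Big].
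$$

The sign $\xi_i$ moves mass $q/K$ between two blocks of length $h$ in the first leaf. The blocks are at distance $Th\asymp1$, and

$$\mu_1=\frac12-D^2\,Th\,\frac qK\sum_i\xi_i .$$

Every block has mass $(r\pm q)/K$, so its endpoints are cell boundaries for every $\xi$. The cells inside the $i$th pair of blocks depend only on $\xi_i$. The marked likelihood is therefore a product of factors that each involve at most one sign. Under the uniform prior, the signs are independent given the data.

Fix the other signs, and let $f_\pm$ be the densities of the data when $\xi_i=\pm1$. The expected posterior variance of $\xi_i$ is

$$\int\frac{2f_+f_-}{f_++f_-}\ge\int\min(f_+,f_-).$$

Suppose this overlap is always at least $\tau$. Posterior variances add, so the Bayes risk is at least

$$
c\,\tau\,\frac{q^2}{K^2h}. \tag{10}
$$

*Proposition 2(b).* Take $r=\lceil Kn^{-2/(\alpha+2)}\rceil$ and $q=\lfloor\varepsilon Kh^{\alpha+1}\rfloor$. Then $h\sim n^{-2/(\alpha+2)}$ and $q\to\infty$. Since $q/r\le\varepsilon h^\alpha$, we have $p_\xi\in\mathcal H_\alpha$ for small $\varepsilon$.

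As in Appendix C.1, the proposals under $\xi_i=\pm1$ can be coupled to agree with probability $1-o(1)$. The $i$th pair of blocks contains two proposals within $B/K$ of each other with probability at most $CN^2h/K\le Cn^\rho/K\to0$. Otherwise the marks can be coupled too.

Thus $\tau\to1$, and (10) is at least $ch^{2\alpha+1}\ge cn^{-2\rho+2/(\alpha+2)}$.

*Proposition 3(b).* Take $q=1$ and $r=\lceil C_1\log^\gamma K\rceil$. With $u=|z-z'|$,

$$|p_\xi(z)-p_\xi(z')|\le(C/r)\min\{1,u/h\}.$$

For large $C_1$, we have $C/r\le B\log^{-\gamma}(e/h)$. Moreover, $u\log^\gamma(e/u)$ is increasing on $(0,1]$. Together these give $p_\xi\in\mathcal G_\gamma$.

If the $i$th pair of blocks contains no proposal, the two likelihoods agree. This event has probability $(1-2h)^N\ge e^{-Cr}$, because $N\le CK$. Hence (10) is at least

$$\frac{ce^{-Cr}}{Kr}\ge cn^{-1}\exp(-C\log^\gamma n).\qquad∎$$
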